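\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exam}[Thm]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\supp}{\operatorname{supp}}

\title{The cost of splitting a Truncated Fourier Transform,\\ in place and out of place}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Truncated Fourier Transforms of Mateer, Sergeev and Arnold begin by splitting a
polynomial of length $n=n_1+\dots+n_s$, where $n_1>\dots>n_s$ are powers of two and
$s\ge2$, into its images modulo the binomials $z^{n_i}+1$. We show that, for linear
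programs over a field of characteristic other than 2, this step and its inverse each
take exactly $3n-2n_1-2n_s$ additions, and we give an in-place algorithm that attains
this number. We then prove a time--space tradeoff for the splitting step in
characteristic other than 2 and 3, counting multiplications by constants other than
$0,\pm1$ as well. Allowing only $k$ cells beyond the overwritable input costs at most
$8n/4^k$ further operations for every $n$, and at least $n/(22\cdot4^k)$ for infinitely
many $n$.
\end{abstract}

\section{Introduction}

Let $f$ be a polynomial with $n$ coefficients over a commutative ring $\R$. If $n$ is a
power of two and $\R$ has suitable roots of unity, then the radix-2 Fast Fourier
Transform (FFT) overwrites $f$ with its values at $n$ points using $n\log n$ additions.
Here and below logarithms are to base 2. The Truncated Fourier Transform (TFT) of van
der Hoeven \cite{vdH} handles every other length with $n\log n+\mathcal{O}(n)$
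additions, in an array padded to a power of two. Harvey and Roche \cite{HR} removed the
padding, losing a constant factor in time.

Mateer \cite{Mateer} isolated the work that is due to truncation. Write
$n=n_1+\dots+n_s$ with $n_1>\dots>n_s$ powers of two. His algorithm first
\emph{splits} $f$ into the images $f\bmod(z^{n_i}+1)$, after which only transforms of
power-of-two length remain. Sergeev \cite{Sergeev} showed how to split in place in
linear time. Arnold \cite{Arnold} did so with at most $3n$ additions and $2n$
multiplications by $2^{\pm1}$, and showed that van der Hoeven's transform reduces to the
same step. Coxon \cite{Coxon} later gave a more direct in-place TFT with explicit linear
terms. These results leave open how cheap the splitting step can be, and whether working
in place has to cost anything at all.

For $s\ge 2$ and linear programs in characteristic other than 2, we show that the optimal
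number of additions is
\[
A(n)=3n-2n_1-2n_s\le 2n-3 .
\]
This is what Mateer's method uses, out of place, once operations on known zeros and
unused images are dropped. In section \ref{sec:alg} we attain it in place, with fewer
than $n$ multiplications by 2. In section \ref{sec:adds} we prove the matching lower
bound, with unlimited space and free multiplications by constants. The bound also holds
for the inverse map, and for any pairwise coprime moduli $z^{n_i}-c_i$ in which the
$c_i$ are roots of unity of power-of-two order. So no other such choice of evaluation
points does better.

With enough space the splitting step needs no multiplications. In section
\ref{sec:space} we show that, in characteristic other than 2 and 3, no algorithm with
bounded extra space can match this total. With $k$ spare cells the number of additional
operations is $\Theta(n/4^k)$ for the worst lengths $n$. To remove the overhead for all
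lengths up to $n$, $\frac12\log n+\mathcal{O}(1)$ spare cells are necessary and
sufficient. The classical time--space tradeoffs for Fourier transforms \cite{SS,Tompa}
treat the input as read-only, and give nothing once $n$ cells may be overwritten. We know
of no earlier tradeoff for an in-place TFT or for its splitting step.

Our lower bounds concern the splitting step, and not the power-of-two transforms that
follow it. The complexity of those is unknown, and a recent preprint \cite{OpenAI}
computes them over $\mathbb{C}$ in $o(n\log n)$ operations.

\section{Preliminaries}

\subsection{Truncated Fourier Transforms}

Throughout, $f=\sum_{e<n}a_ez^e$ and $n=n_1+\dots+n_s$ as above, with $s\ge2$. We let
\[
\Split_n(f)=(f_1,\dots,f_s),\qquad f_i=f\bmod(z^{n_i}+1),
\]
and regard $\Split_n$ as a linear map $\R^n\to\R^n$. It is invertible when 2 is a unit.

Suppose $\omega\in\R$ satisfies $\omega^{n_1}=-1$. The \emph{cyclotomic} TFT evaluates
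$f$ at the $n$ powers of $\omega$ that are roots of the binomials $z^{n_i}+1$. The
\emph{bit-reversed} TFT evaluates $f$ at the first $n$ of the powers
$\omega^0,\dots,\omega^{2n_1-1}$ in bit-reversed order. As in \cite{HR,Coxon}, an
algorithm is \emph{in-place} if it overwrites its input with its output and stores only
$\mathcal{O}(1)$ other ring elements and integers of size $\mathcal{O}(n)$. Subtractions
count as additions, and operations on indices are not counted.

\begin{Thm}[Arnold \cite{Arnold}, sections 3.2 and 6]\label{thm:arnold}
Either TFT can be computed in place by one application of $\Split_n$, radix-2 FFTs of
lengths $n_1,\dots,n_s$, and $\mathcal{O}(n)$ further multiplications by powers of
$\omega$. If 2 is a unit, then the inverse is obtained by inverting these steps.
\end{Thm}

The best explicit bounds on additions for an in-place TFT that we know of are as follows.

\begin{Thm}[Coxon \cite{Coxon}]\label{thm:coxon}
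The bit-reversed TFT can be computed in place with at most $n\lfloor\log n\rfloor+2n$
additions. If 2 is a unit, it can be inverted in place with at most
$n\lfloor\log n\rfloor+3n$ additions. Both algorithms use
$\frac12n\log n+\mathcal{O}(n)$ multiplications.
\end{Thm}

\subsection{Linear programs}

Our lower bounds are for \emph{programs} over a field $\K$. A program with $k$
\emph{spare cells} starts with its input in $n$ cells and zero in $k$ more. It executes a
fixed sequence of \emph{additions} $U\leftarrow\pm V\pm W$ and \emph{multiplications}
$U\leftarrow cV$, where $c\in\K$ and $U,V,W$ are cells, not necessarily distinct. The
content of each cell is thus a linear form in the input. At the end every output must be
in some cell.

Multiplications by $0$ and $\pm1$ are free, so that data may be moved at no charge. Every
other instruction has \emph{cost} 1. We let $T_k(n)$ be the least cost of a program with
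$k$ spare cells that computes $\Split_n$. The program may depend on $n$ and $k$ in any
way.

\section{The splitting forest}

For $1\le i\le s$ let
\[
m_i=n_1+\dots+n_{i-1},\qquad n_i^*=n_{i+1}+\dots+n_s<n_i .
\]
A \emph{vertex} on \emph{level} $i$ is a pair $v=(i,j)$ with $0\le j<n_i$. We associate
with it the sets of exponents
\[
X_v=\{e<n: e\equiv j \pmod{2n_i}\},\qquad Y_v=\{e<n: e\equiv j+n_i \pmod{2n_i}\},
\]
and $L_v=X_v\cup Y_v$. Let $x_v$ and $y_v$ be the sums of the $a_e$ over $X_v$ and $Y_v$.
The coefficient of $z^j$ in $f_i$ is then
\begin{equation}\label{eqn:d}
d_v=x_v-y_v .
\end{equation}

If $i\ge2$, the \emph{children} of $v$ are $v_t=(i-1,\,j+tn_i)$ for
$0\le t<n_{i-1}/n_i$. We call $v_t$ a \emph{left} child if $t$ is even and a \emph{right}
child if $t$ is odd. The sets $L_{v_t}$ of the left children partition $X_v$, and those
of the right children partition $Y_v$. The vertices form $n_s$ isomorphic trees, whose
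roots are on level $s$.

We call $v=(i,j)$ \emph{long} if $j<n_i^*$ and \emph{short} otherwise. Roots are short.
On level 1 we have $X_v=\{j\}$, while $Y_v=\{j+n_1\}$ if $v$ is long and $Y_v=\emptyset$
if $v$ is short. As $n_{i-1}^*=n_i+n_i^*<2n_i$, we have the following.

\begin{Lem}\label{lem:children}
Let $v$ be on level at least 2. Then $v_0$ is long, $v_1$ is long if and only if $v$ is
long, and all other children of $v$ are short.
\end{Lem}

\begin{Exam}
Let $n=11=8+2+1$. The root $(3,0)$ has the long child $(2,0)$ and the short child
$(2,1)$. The children of $(2,1)$ are $(1,1)$, which is long, and $(1,3)$, $(1,5)$,
$(1,7)$, which are short. We have $d_{(2,1)}=(a_1+a_9+a_5)-(a_3+a_7)$.
\end{Exam}

The number of non-root vertices with $Y_v\neq\emptyset$ is
\begin{equation}\label{eqn:D}
D(n)=n_1^*+n_2+\dots+n_{s-1}=2n-2n_1-n_s<n,\qquad\text{and}\qquad A(n)=n-n_s+D(n).
\end{equation}
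Space requirements will depend on the levels whose vertices have more than one right
child. We let
\[
h(i)=\#\{l:2\le l\le i,\ n_{l-1}\ge4n_l\},\qquad \rho(n)=h(s-1)+1 .
\]
Thus $\rho(n)$ is the number of maximal runs of ones in the binary expansion of $n-n_s$.

\section{An in-place splitting algorithm}\label{sec:alg}

\subsection{Splitting with $A(n)$ additions}

Let $\mathbf a$ be the array that initially holds $a_0,\dots,a_{n-1}$. For $v=(i,j)$ let
$P_v$ be the cell $\mathbf a(m_i+j)$, which is where $d_v$ belongs in the output. If $v$
is long, let $Q_v$ be the cell $\mathbf a(m_i+n_i+j)$. The indices of both cells lie in
$L_v$. On levels $i\ge2$,
\begin{equation}\label{eqn:cells}
Q_{v_0}=P_v,\qquad\text{and}\qquad Q_{v_1}=Q_v\ \text{ if $v$ is long}.
\end{equation}

Every non-root vertex has to keep $x_v-y_v$ and hand $x_v+y_v$ to its parent. A long
vertex has the cell $Q_v$ for this purpose. A short vertex does not, and so we never form
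its $y_v$. We send $2x_v$ to the parent, let the right children subtract their sums
directly from $x_v$, and then take the result $d_v$ back from the parent. The identities
$x+y=2x-d=2y+d$ are familiar from \cite{vdH,Coxon}. The saving comes from scheduling them
so that nothing is recomputed or undone.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\mathtt{Visit}(v,U,\epsilon)$}\label{alg:visit}
\KwIn{A vertex $v$ on level $i$, with $\mathbf a(e)=a_e$ for $e\in L_v$. If $v$ is short
and not a root, also a cell $U$ not indexed by $L_v$, and a sign $\epsilon$.}
\KwResult{$P_u=d_u$ for $u=v$ and all its descendants. If $v$ is long, $Q_v=x_v+y_v$. If
$U$ is given, it has increased by $\epsilon(x_v+y_v)$. No other cell outside $L_v$
changes.}
\If{$i>1$}{
  $\mathtt{Visit}(v_0)$\;
  \lFor{every left child $c\ne v_0$}{$\mathtt{Visit}(c,P_v,+1)$}
}
\uIf{$v$ is long}{
  \If{$i>1$}{
    $\mathtt{Visit}(v_1)$\;
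    \lFor{every right child $c\ne v_1$}{$\mathtt{Visit}(c,Q_v,+1)$}
  }
  $P_v\leftarrow P_v-Q_v$\;
  $Q_v\leftarrow 2Q_v+P_v$\;
}
\uElseIf{$i=1$}{
  $U\leftarrow U+\epsilon P_v$\;
}
\Else{
  \lIf{$i<s$}{$U\leftarrow U+2\epsilon P_v$}
  \lFor{every right child $c$}{$\mathtt{Visit}(c,P_v,-1)$}
  \lIf{$i<s$}{$U\leftarrow U-\epsilon P_v$}
}
\end{algorithm}

We verify algorithm \ref{alg:visit} by induction on the level. By lemma
\ref{lem:children}, the children that are given a target cell are exactly the short ones.
The children work on disjoint parts of the array, and the targets $P_v$ and $Q_v$ lie in
the parts belonging to long children that have already been visited. By
\eqref{eqn:cells}, $P_v=x_v$ once the left children are done. If $v$ is long, then
likewise $Q_v=y_v$ once the right children are done, and the two assignments leave
$x_v-y_v$ and $x_v+y_v$. If $v$ is short on level 1, then $y_v=0$ and $P_v=x_v=d_v$. In
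the last case the right children turn $P_v$ into $d_v$, and for $i<s$ the cell $U$ gains
$\epsilon(2x_v-d_v)=\epsilon(x_v+y_v)$. The results of proper descendants have indices
below $m_i$ and are not disturbed.

Visiting the $n_s$ roots therefore computes $\Split_n$. Each of the $D(n)$ vertices
counted in \eqref{eqn:D} performs two additions and one multiplication by 2. Each of the
$n_1-n_1^*=2n_1-n$ short vertices on level 1 performs one addition, and roots perform
none. The total number of additions is $2D(n)+2n_1-n=A(n)$.

No recursion stack is needed. The vertex $(i,j)$ is child number
$\lfloor j/n_{i+1}\rfloor$ of $(i+1,\,j\bmod n_{i+1})$, and this determines $U$,
$\epsilon$ and the point of return. The numbers $n_{i\pm1}$, $m_i$ and $n_i^*$ can be
read off from $n_i$ and the bits of $n$. Finally, if 2 is a unit then every assignment
can be undone at the same cost. We have proved the following.

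\begin{Thm}\label{thm:upper}
Over any commutative ring, $\Split_n$ can be computed in place with $A(n)$ additions and
$D(n)<n$ multiplications by 2. If 2 is a unit, then $\Split_n^{-1}$ can be computed in
place with $A(n)$ additions and $D(n)$ multiplications by $2^{\pm1}$.
\end{Thm}

\begin{Cor}
Suppose $\omega^{n_1}=-1$. The cyclotomic and bit-reversed TFTs, and their inverses if 2
is a unit, can be computed in place with $\frac12n\log n+\mathcal{O}(n)$ multiplications
and
\[
\sum_{i=1}^s n_i\log n_i+A(n)<n\lfloor\log n\rfloor+\tfrac43n
\]
additions.
\end{Cor}

\begin{proof}
Combine theorems \ref{thm:arnold} and \ref{thm:upper}. The number of additions equals
\[
n\log n_1+n-2n_s+\sum_{i\ge2}n_i\bigl(2-\log(n_1/n_i)\bigr).
\]
A term of the sum is positive only if $n_i=n_1/2$, and it is then $n_i\le n/3$.
\end{proof}

This improves both bounds on additions in theorem \ref{thm:coxon}. We do not claim to
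improve on the number of multiplications in \cite{Coxon}.

\begin{Rem}
Algorithm \ref{alg:visit} shows that $\Split_n$ has determinant $2^{n_1^*+\dots+n_s^*}$,
with one factor 2 for each long vertex. Arnold's algorithm consists of additions of one
array entry to another and scalings of an entry by $2^{\pm1}$. Over $\mathbb{Q}$, any
algorithm of that kind thus needs at least $\sum_in_i^*$ scalings. For $n=2^p-1$ this is
$n-p$, while $D(n)=n-2$.
\end{Rem}

\subsection{Trading multiplications for spare cells}

Each of the assignments $U\leftarrow U+2\epsilon P_v$ and $Q_v\leftarrow2Q_v+P_v$ can be
done by two instructions with no spare cell. Hence $T_0(n)\le A(n)+D(n)$. We now fix a
level $I<s$ and remove the doublings on levels $1,\dots,I$.

A long vertex on these levels computes $P_v\pm Q_v$ with two additions and one temporary
cell. A short vertex $v$ on level $2,\dots,I$ visits its right children with sign $+1$
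and with a new accumulator $Z_v$, initially zero, as their target. It then executes
\[
U\leftarrow U+\epsilon P_v,\qquad U\leftarrow U+\epsilon Z_v,\qquad P_v\leftarrow P_v-Z_v,
\]
and releases $Z_v$. We allot a cell to $Z_v$ only when it is first written. That first
write is a free copy, which pays for the third addition above. The total cost is now
$A(n)+n_{I+1}+\dots+n_{s-1}$.

Consider a moment at which a vertex $u$ executes one of its own instructions. The vertex
$u$ and its parent each hold at most one spare cell. Suppose a higher ancestor $v$ holds
$Z_v$. A right child of $v$ writes to $Z_v$ only after finishing its own recursive calls,
so the child now being visited has not yet done so. Thus $v$ has at least two right
children. There are at most $h(I)$ such ancestors, and so $h(I)+2$ spare cells suffice.

\begin{Lem}\label{lem:spare}
For all $k\ge0$ we have $T_k(n)\le A(n)+8n/4^k$. If $k\ge\rho(n)+1$, then
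$T_k(n)\le A(n)$.
\end{Lem}

\begin{proof}
For $k\le1$ use $D(n)<n$. Otherwise let $I<s$ be maximal with $h(I)\le k-2$. We have
$I=s-1$ exactly when $k\ge\rho(n)+1$, and the cost is then $A(n)$. If $I<s-1$, then
$h(I+1)=k-1$, so that $n_{I+1}+\dots+n_{s-1}<2n_{I+1}\le2n_1/4^{k-1}$.
\end{proof}

\section{A lower bound on the number of additions}\label{sec:adds}

\begin{Thm}\label{thm:adds}
Let $\K$ have characteristic other than 2. Let $c_1,\dots,c_s\in\K$ be roots of unity of
power-of-two order such that the binomials $z^{n_i}-c_i$ are pairwise coprime. Every
program that computes
\[
f\mapsto\bigl(f\bmod(z^{n_i}-c_i)\bigr)_{1\le i\le s}\qquad(\deg f<n),
\]
or the inverse of this map, contains at least $A(n)$ additions, however many spare cells
and multiplications it uses.
\end{Thm}

This covers $\Split_n$, where all $c_i=-1$, and the moduli of the bit-reversed TFT in
\cite[section 6]{Arnold}. To treat a map and its inverse together, we forget the
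direction of the computation and count cycles in a system of equations. Such systems
are the graphical realizations of coding theory \cite{Forney}, and our induction is a
form of the substitution method \cite{BCS}.

\subsection{Split forests and their presentations}

A \emph{split forest} consists of a finite set of \emph{leaves} $e$, each with a variable
$a_e$, and a family of \emph{splits}. A split $v$ has two disjoint nonempty sets of
leaves $X_v$ and $Y_v$, called its \emph{sides}, and a linear form $d_v$ whose support is
exactly $L_v=X_v\cup Y_v$. Every leaf lies in some $L_v$. For distinct splits $u,v$,
either $L_u\cap L_v=\emptyset$, or one of these sets is contained in a side of the other
split. Inclusion of the sets $L_v$ defines parents, roots and trees.

We also require the following \emph{nondegeneracy}. If $v$ has parent $w$, and $e\in X_v$
and $e'\in Y_v$, then the restrictions of $d_v$ and $d_w$ to the two variables
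$a_e,a_{e'}$ are linearly independent.

The \emph{terminals} of the forest are the variables $a_e$ together with one variable for
each split, which we also write $d_v$. Let $\mathcal V$ be the space of assignments to
the terminals in which every $d_v$ takes the value of its form. On $\mathcal V$ the
terminals are nonzero and pairwise non-proportional, as their supports differ.

A \emph{presentation} is a finite system of homogeneous linear equations, in the
terminals and any auxiliary variables, whose solution space projects onto $\mathcal V$.
Its \emph{graph} is the bipartite graph that joins each equation to the variables
occurring in it. The \emph{cycle rank} of a graph is
\[
\mu=\#\text{edges}-\#\text{nodes}+\#\text{components}.
\]
Deletions and contractions do not increase $\mu$, and deleting a node that lies on a
cycle decreases it.

\begin{Lem}\label{lem:cycles}
In every presentation of a split forest, $\mu$ is at least the number of non-root splits.
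\end{Lem}

\begin{proof}
We use induction on the number of leaves. We may assume that there is a non-root split,
and we choose one, $v$, that contains no other split. If a side of $v$ has two or more
leaves, set the variable of one of them to zero. This deletes a node of the graph, and
leaves a presentation of a forest with one leaf fewer and as many non-root splits.

Suppose then that both sides of $v$ are single leaves, with variables $a$ and $b$, and
write $d=d_v$. Among all presentations choose one, $\Sigma$, with least $\mu$, and subject
to this with fewest edges. Discard empty equations.

\emph{Step 1: every equation has at least three variables.} An equation in one or two
variables must contain an auxiliary variable. Solving for it and substituting changes the
graph by deletions and contractions, and removes at least one edge. This contradicts the
choice of $\Sigma$.

\emph{Step 2: we may assume that the relation $r$ among $a,b,d$ is one of the equations.}
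Since $r$ holds on all solutions, it is a linear combination of the equations. Take an
equation $q$ with nonzero coefficient in such a combination and replace it by $r$. The new
system $\Sigma'$ has the same solutions, the same number of nodes, and by step 1 no more
edges.

Write $q=\lambda r+(\text{a combination of the other equations})$ with $\lambda\ne0$. Keep
only the terms from the component of $r$ in $\Sigma'$, and call their sum $q'$. Then $q'$
is $q$ with the variables outside that component deleted. Putting $q'$ in place of $q$ in
$\Sigma$ preserves the span of the equations, so $q'=q$ by the choice of $\Sigma$. Hence
the variables of $q$ remain connected in $\Sigma'$, which therefore has no more components
than $\Sigma$. So $\mu(\Sigma')\le\mu(\Sigma)$, and we continue with $\Sigma'$.

\emph{Step 3: $r$ lies on a cycle.} If not, then deleting $r$ leaves $a,b,d$ in three
different components. Let $w$ be the parent of $v$, and let $H$ be the component of $d_w$
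after this deletion. It contains at most one of $a,b,d$. Take a solution in which all
leaf variables other than $a,b$ vanish and exactly one of $a,b,d$ vanishes, namely the
one in $H$ if there is one. In this solution $d_w\neq0$, because $d_w$ involves both $a$
and $b$ and the forest is nondegenerate. Now reset every variable of $H$ to zero. The
result is again a solution and has the same leaf values, but $d_w=0$. This is a
contradiction.

A cycle through $r$ passes through two of $a,b,d$, and so through $a$, say. Setting
$a=0$ decreases $\mu$. If we regard $d$ as auxiliary, what remains is a presentation of
the forest without $v$ and without the leaf of $a$. The induction hypothesis completes
the proof.
\end{proof}

\subsection{From cycles to additions}

Given a program, discard the instructions whose result is the zero form, and treat an
addition with a zero operand as a copy. Introduce a variable for each input and for the
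result of each remaining instruction, and read each instruction as an equation. We call
the graph of this system the \emph{graph of the program}. Each of its components contains
an input.

\begin{Lem}\label{lem:components}
Suppose that the system of a program is a presentation of a split forest, that every
input is a terminal, and that each tree has as many inputs as leaves. Then every
component of the graph holds the terminals of one or more whole trees. If these trees
have $\ell$ leaves and $\sigma$ non-root splits in all, then the component contains at
least $\ell+\sigma-1$ additions.
\end{Lem}

\begin{proof}
Take a solution with $a_e=1$ and all other leaf variables zero. Resetting the components
that do not contain $a_e$ to zero gives a solution with the same leaf values, and hence
the same terminal values. So $d_v$ is in the component of $a_e$ whenever $e\in L_v$. This
proves the first claim, and shows that each component is a presentation of its own trees.

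A component with $g$ additions and $g'$ other instructions has $\ell+2(g+g')$ nodes and at
most $3g+2g'$ edges. By lemma \ref{lem:cycles}, $\sigma\le\mu\le g-\ell+1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:adds}]
Take as leaves the exponents $e<n$, and as splits the vertices $v=(i,j)$ with
$Y_v\ne\emptyset$. Let $d_v=\sum_tc_i^{\,t}a_{j+tn_i}$, the coefficient of $z^j$ in
$f\bmod(z^{n_i}-c_i)$.

We check nondegeneracy. In the form of the parent of $v$, the coefficient of $a_{j+tn_i}$
is a nonzero constant times $\gamma^t$, where $\gamma=c_{i+1}^{n_i/n_{i+1}}$. If
$\gamma=c_i$, then $z^{n_{i+1}}-c_{i+1}$ would divide $z^{n_i}-c_i$. So the order of
$\gamma/c_i$ is a power of two greater than 1, and $(\gamma/c_i)^{t'-t}\ne1$ for $t$ even
and $t'$ odd, as required.

A program for either direction satisfies the hypotheses of lemma \ref{lem:components}.
For the inverse map, the input belonging to a short vertex $(1,j)$ equals $a_j$, and we
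use it as the terminal $a_j$. Each of the $n_s$ trees has $n/n_s$ leaves and $D(n)/n_s$
non-root splits. By \eqref{eqn:D}, a component that holds $\tau$ trees contains at least
\begin{equation}\label{eqn:component}
\tau\,\frac{A(n)}{n_s}+(\tau-1)
\end{equation}
additions. Summing over the components proves the theorem.
\end{proof}

\section{A lower bound for bounded space}\label{sec:space}

In this section the characteristic of $\K$ is neither 2 nor 3, so that
$2\notin\{0,1,-1\}$. The restriction is needed: in characteristic 3 doubling is negation,
and algorithm \ref{alg:visit} gives $T_0(n)=A(n)$.

\begin{Thm}\label{thm:space}
Let $\K$ have characteristic other than 2 and 3. If $k\ge\rho(n)+1$, then $T_k(n)=A(n)$.
If $k\le\rho(n)-2$, then $T_k(n)\ge A(n)+n_s/2$.
\end{Thm}

\begin{Cor}\label{cor:tradeoff}
Over such a field, for every $k\ge0$,
\[
\frac1{22\cdot4^k}\ \le\ \limsup_{n\to\infty}\frac{T_k(n)-A(n)}{n}\ \le\ \frac8{4^k},
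\]
where $n$ ranges over the lengths that are not powers of two. The least $k$ for which
$T_k(n)=A(n)$ at all such lengths $n\le M$ is $\frac12\log M+\mathcal{O}(1)$.
\end{Cor}

\begin{proof}
The odd integer $m=(2\cdot4^{k+2}+1)/3\le11\cdot4^k$ has binary expansion $(10)^{k+1}11$.
For $n=2^jm$ we have $\rho(n)=k+2$ and $n_s=n/m$, so theorem \ref{thm:space} gives
$T_k(n)\ge A(n)+n/(22\cdot4^k)$. Taking $j=0$ also shows that $k$ cells are too few once
$M\ge11\cdot4^k$. The upper bounds follow from lemma \ref{lem:spare} and
$\rho(n)\le1+\frac12\log n$.
\end{proof}

\begin{Rem}
For every $n$, theorem \ref{thm:space} places the least space that permits cost $A(n)$
within one cell of $\rho(n)$. It does not determine the order of $T_k(n)-A(n)$ for every
$n$. For odd $n$ below the threshold it shows only that this difference is positive.
\end{Rem}

The proof has two parts. We first show that a program of cost $A(n)$ is Mateer's
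algorithm, up to signs, scheduling and the order of summation. We then bound the space
used by every such program.

\subsection{The structure of optimal programs}

Here we consider split forests with one tree, in which every form is given by
\eqref{eqn:d}. These are nondegenerate, since the form of a parent has equal coefficients
on all leaves of a child. Let there be $\ell$ leaves and $\sigma$ non-root splits.

A \emph{signed circuit} for the tree is an acyclic directed graph whose nodes are the
inputs $a_e$ and some \emph{gates}. Each gate computes $\pm p\pm q$ from two earlier
nodes, and for each split $v$ an \emph{output} gate computes $\pm d_v$. The support of a
node is that of the form it computes. By lemma \ref{lem:components} there are at least
$\ell+\sigma-1$ gates, and we call the circuit \emph{tight} if equality holds. In a tight
circuit every gate has a path to an output. Also the two operands of a gate are distinct
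nodes, as otherwise the gate could be replaced by a multiplication.

We call a signed circuit \emph{standard} if it consists of
\begin{itemize}
\item a formula $F$ for the root form, that is, a binary tree of gates using each input
once; and
\item for each non-root split $v$, an output gate that feeds no other gate, and whose
operands are nodes of $F$ with supports $X_v$ and $Y_v$.
\end{itemize}
A standard circuit has \emph{unique paths}: there is at most one directed path between
any two nodes.

\begin{Lem}\label{lem:unique}
A tight signed circuit with unique paths is standard.
\end{Lem}

\begin{proof}
With unique paths nothing cancels. The operands of a gate partition its support, and if
$p$ has a path to $q$, then $p$ computes, up to sign, the restriction of $q$ to
$\supp p$. The nodes with a path to the root output form a formula $F$ with $\ell-1$
gates.

Let $v$ be a non-root split. The root form has constant sign on $L_v$ and $d_v$ does not,
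so the gate of $v$ is not in $F$. These $\sigma$ gates and those of $F$ exhaust the
circuit. An operand of the gate of $v$ cannot be the gate of a split $u$, for then $L_u$
would lie in a side of $v$, where $d_v$ has constant sign. So both operands are in $F$,
with supports inside $L_v$. Each therefore has constant sign, and its support lies in one
side of $v$. Since the two supports partition $L_v$, they are $X_v$ and $Y_v$.
\end{proof}

\begin{Lem}\label{lem:rigid}
Every tight signed circuit is standard.
\end{Lem}

\begin{proof}
We use induction on $\ell$, the case $\ell=2$ being a single gate. Let $C$ be tight with
$\ell>2$, and let $v$ be a split that contains no other.

\emph{Case 1: a side of $v$ has at least two leaves.} Let $a$ be the variable of one of
them. Setting $a=0$ eliminates every gate that uses $a$, and leaves a circuit for a tree
whose lower bound is smaller by one. So $a$ feeds exactly one gate $u=\pm a\pm t$. The
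circuit $C'$ obtained by deleting $a$ and contracting the edge $t\to u$ is tight, and by
induction has unique paths. Two paths in $C$ with the same ends, not starting at $a$,
remain distinct after the contraction, and every path from $a$ begins with $a\to u$. So
$C$ has unique paths, and lemma \ref{lem:unique} applies.

\emph{Case 2: both sides of $v$ are single leaves.} Then $v$ is not the root. Let $a,b$
be the two variables and $d$ the output gate of $v$. The root form has equal nonzero
coefficients on $a$ and $b$, so it cannot depend on them through $a-b$ alone. Hence one
of them, say $a$, feeds a gate other than $d$. Choose signs so that $d=a-b$.

Let $C''$ be $C$ with the two edges into $d$ removed and $d$ regarded as a new input.
Substituting $a=0$ and $d=-b$ in $C''$ gives a circuit $C'$ for the tree without $v$ and
without the leaf of $a$. The lower bound for that tree is smaller by two, and the gate
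$d$ has gone. So $a$ feeds exactly one gate $u=\pm a\pm t$ of $C''$, and $C'$ is tight.
It arises from $C''$ by deleting $a$, contracting $t\to u$, and identifying $b$ with $d$.
By induction $C'$ has unique paths. It follows as in case 1 that $C''$ has unique paths,
and also that no node of $C''$ is reachable from both $b$ and $d$.

Thus in $C''$ the output gate of a split $w\ne v$ computes
$\alpha a+\beta b+\delta d+\cdots$, where $\alpha,\beta,\delta\in\{0,\pm1\}$ and
$\beta\delta=0$. The form $d_w$ has equal coefficients on $a$ and $b$, so
$\alpha+\delta=\beta-\delta$. If $\delta\ne0$, then $\alpha=-2\delta$, which is
impossible. Hence $d$ has no path to another output, and so it feeds no gate. Removing
$d$ from $C$ now leaves a tight circuit with unique paths for the tree that has the same
leaves but lacks the split $v$. By lemma \ref{lem:unique} this circuit is standard. Let
$F$ be its formula.

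It remains to show that the operands $p,q$ of $d$ are $a$ and $b$. For a node $z$, let
$\Delta(z)$ be its coefficient of $a$ minus its coefficient of $b$. For $z\ne d$ these
coefficients lie in $\{0,\pm1\}$, and they are equal if both are nonzero. So
$\Delta(z)=\pm1$ if $z$ involves exactly one of $a,b$, and $\Delta(z)=0$ otherwise. Since
$\pm\Delta(p)\pm\Delta(q)=2\notin\{0,\pm1\}$, each of $p,q$ involves exactly one of
$a,b$. In particular neither is an output, and both lie in $F$. One involves $a$ and the
other $b$, because $d$ involves both. Supports in a formula are nested or disjoint, so
those of $p$ and $q$ are disjoint. Their union is then the support of $d$, which gives
$\{p,q\}=\{a,b\}$.
\end{proof}

\subsection{The space used by a standard circuit}

We return to the forest of $\Split_n$. The last step of the next proof is the usual
register count for binary expression trees \cite{SU}. The work lies in showing that these
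registers are needed in addition to the cells that carry the input.

\begin{Lem}\label{lem:pebble}
Suppose a program with $k$ spare cells computes $\Split_n$, and a component of its graph
holds a single tree and has cost exactly $A(n)/n_s$. Then $k\ge\rho(n)-1$.
\end{Lem}

\begin{proof}
We may assume $\rho(n)\ge2$. By \eqref{eqn:component}, the component consists of
$A(n)/n_s$ additions and free copies. It is therefore a tight signed circuit, and is
standard by lemma \ref{lem:rigid}. For a non-root split $v$ we write $x_v,y_v$ for the
nodes of $F$ with supports $X_v,Y_v$. Let $\ell=n/n_s$.

Since $\Split_n$ is invertible, the contents of the cells span all linear forms in the
input at every moment. At least $n-\ell$ cells thus hold values from other components,
and at most $\ell+k$ hold nodes of our circuit. Call a node \emph{live} if it is an input
or has been computed, and either it is an output of $\Split_n$ or it feeds a gate not yet
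computed. Each live node occupies a cell. It suffices to find a moment with
$\ell+\rho(n)-1$ live nodes.

\emph{Step 1: $\ell$ disjoint paths.} Write a leaf uniquely as $e=m_i+j$ with
$0\le j<n_i$, and call $v=(i,j)$ its \emph{home}. Distinct leaves have distinct homes, and
$e\in X_v$. For $l<i$,
\[
e\bmod2n_l=n_l+(n_{l+1}+\dots+n_{i-1}+j),
\]
and the sum in parentheses is less than $n_l^*$. So on each level below its home, $e$ lies
in $Y_u$ for a long vertex $u$.

We define a path $\pi_e$ from $a_e$ to the output $d_v$. If $v$ is short on level 1, it is
the single node $a_e$. If $v$ is the root, it follows $F$ to the top. Otherwise it follows
$F$ to $x_v$ and then enters the gate of $v$. Unless $v$ is the root, every node of $F$ on
$\pi_e$ has support inside $X_v$.

These paths are disjoint. Their last nodes outside $F$ are distinct, so suppose that
$\pi_e$ and $\pi_{e'}$ meet in $F$, and that the home $v$ of $e$ is on a level no higher
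than that of $e'$. If $v$ is the root, the homes coincide. If not, then $e'\in X_v$. Below
its home $e'$ lies only in $Y$-sides, so again the homes coincide, and $e=e'$. At every
moment the last available node of each path is live, which gives $\ell$ live nodes.

\emph{Step 2: gates off the paths.} Call a gate of $F$ \emph{idle} if it is on no $\pi_e$.
Let $v$ be short on level $i$, where $2\le i<s$. Let $c$ be either $v$ or a right child of
$v$ on level at least 2. We claim that every gate $z$ of $F$ with
$Y_c\subseteq\supp z\subseteq Y_v$ is idle.

Suppose $z$ is on $\pi_e$. Then $e\in Y_v$ with $v$ short, so by step 1 the home $u$ of
$e$ is a proper descendant of $v$, and $Y_c\subseteq\supp z\subseteq X_u$. As $z$ is a
gate, $|X_u|\ge2$. So $u$ is not on level 1, and $Y_u\ne\emptyset$. Then
$Y_c\subseteq X_u\subsetneq L_u$ forces $u$ to be a proper ancestor of $c$. But no vertex
lies strictly between $c$ and $v$. This proves the claim.

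Let $W_v$ be the set of gates $z$ in the subformula of $y_v$ such that the whole path from
$z$ to $y_v$ is idle. By the claim, $y_v\in W_v$ if $y_v$ is a gate. Also
$W_c\subseteq W_v$ for each right child $c$ on level at least 2. Such a child is short by
lemma \ref{lem:children}.

\emph{Step 3: many idle gates are live at once.} Call a gate of $F$ \emph{pending} if it
has been computed and its successor in $F$ has not. We show by induction on $i<s$ that,
if $v$ is short on level $i$ and $h(i)\ge1$, then at some moment $h(i)$ gates of $W_v$ are
pending.

If $n_{i-1}=2n_i$, then $h(i)=h(i-1)$, and we apply the hypothesis to $v_1$. Otherwise $v$
has two right children $c$ and $c'$. If $h(i)=1$, then $y_v$ is a gate, and we take the
moment just after it is computed. If $h(i)\ge2$, the hypothesis gives moments $\theta$ and
$\theta'$ at which $h(i)-1$ gates of $W_c$ and of $W_{c'}$, respectively, are pending. Say
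$\theta\le\theta'$. At time $\theta'$ some $z\in W_c$ has been computed, and $y_v$ has
not. The last computed gate on the path from $z$ to $y_v$ is then pending, and lies in
$W_v\setminus W_{c'}$. This completes the induction.

A right child of the root is short and on level $s-1$. So at some moment
$h(s-1)=\rho(n)-1$ idle gates are live, besides the $\ell$ nodes of step 1.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:space}]
The first statement follows from lemma \ref{lem:spare} and theorem \ref{thm:adds}. Let
$k\le\rho(n)-2$, and take any program for $\Split_n$ with $k$ spare cells. Consider a
component of its graph that holds $\tau$ trees. Its cost exceeds $\tau A(n)/n_s$ by at
least $\tau-1$, by \eqref{eqn:component}. If $\tau=1$, the excess is at least 1, by lemma
\ref{lem:pebble}. In every case it is at least $\tau/2$. There are $n_s$ trees in all, so
the program costs at least $A(n)+n_s/2$.
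\end{proof}

\end{document}
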